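# Undecidability of Generic Solvability for Rings of Identical Linear Conditional Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural analysis uses perfect matchings to test whether a system with conditional equations is solvable in each of its states. It assumes that the coefficients are unrelated, which is false for a model assembled from copies of one component. We study rings of identical linear components whose coefficients are generic apart from this repetition. We prove that no algorithm can decide, from the incidence structure of the component, whether its rings of all sizes are solvable in all states. This holds even if consecutive components are linked by only two variables, the conditions are independent, and every state of every ring has a perfect matching. With more linking variables, it also holds if one condition controls all the equations of a component. Both thresholds are exact: with one linking variable, or with no condition, the matching test on rings of size at most two gives the answer.

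**Keywords:** Differential-algebraic system, structural analysis, conditional equation, perfect matching, generic rank, descriptor system, undecidability.

## 1 Introduction

Before a differential-algebraic system (DAS) is simulated, one wants to know that its equations determine its variables. Structural analysis answers this question without numerical values. If the nonzero coefficients of a square linear system are algebraically independent, then the system is nonsingular exactly when its equation-variable incidence graph has a perfect matching (see Murota [10]).

A *conditional equation* takes one of two forms according to a Boolean condition, and a *state* fixes the values of all the conditions. The structural analysis problem (SAP) asks whether every state has a perfect matching. Lacroix, Mahjoub and Martin [4] study its polytope and solve it by Branch-and-Cut. With Picouleau [5], they show that detecting a state without a perfect matching is NP-complete. Benveniste, Caillaud and Malandain [2] develop structural analysis as the basis on which a compiler accepts or rejects such models.

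Large models are often arrays of identical components, such as the cells of a battery or the sections of a line. One would like to analyse the component once, for arrays of every size. Matching in arrays is studied by Fioravanti et al. [3], and perfect matchings in periodic bipartite graphs by Abel et al. [1]. But identical components have identical coefficients, so the independence assumption fails. It is then natural to ask which test should replace the matching test.

We show that, for linear components arranged in a ring, no algorithm can replace it. The input contains no numerical coefficients: it only says which variables occur in which equations. Nevertheless, generic solvability for all sizes and all states is undecidable. This is so with independent conditions, as in [4], and with two variables linking consecutive components, as in a cascade of two-ports. For the same components, the matching question for all sizes reduces to four instances of the SAP.

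The position in the array can also be read as discrete time. Our question then becomes the solvability of a descriptor system, in the sense of Luenberger [9], under arbitrary switching. We show that it is undecidable for two modes given by their zero patterns. For numerical coefficients, tests are known for a fixed periodic switching sequence [13], and for a causal notion of solvability [14].

Undecidability is classical for products of matrices with prescribed integer entries [12]. Those proofs store the computation in the entries, which we cannot choose here. Repeated coefficients are also known to complicate graph criteria in structural controllability [11]. We know of no earlier undecidability result for the generic solvability of systems given only by zero patterns.

Our reduction starts from a theorem of Lohrey, Steinberg and Zetzsche [8]. It borrows from [7] the idea of tagging the nodes of an automaton with free generators. Cancelling an unknown gain by using the same element twice is familiar from ratio-independent circuits [6].

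Section 2 states the problem and reformulates it. Section 3 gives the cases in which matchings suffice. Sections 4 and 5 prove undecidability for two linking variables and for one condition, respectively. Section 6 discusses the scope of the results.

## 2 Formulations

### 2.1 Components and rings

Let $V$ be a finite set of variables. For $v\in V$, the symbol $v^-$ denotes the variable $v$ of the preceding component. A *form* $[t_1,\dots,t_m]$ is an expression $a_1t_1+\dots+a_mt_m$. The $t_i$ are distinct symbols of type $v$ or $v^-$, and the *coefficients* $a_i$ are indeterminates used nowhere else in the component. Thus two brackets with the same content are different forms.

A non-conditional equation sets a form to zero. We write $w\leftarrow t_1,\dots,t_m$ for the equation $[w,t_1,\dots,t_m]$ when it serves to define $w$. A conditional equation $F\mid F'$ imposes $F=0$ if its condition is true, and $F'=0$ otherwise.

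A *component* $C$ consists of $V$ and $|V|$ equations. Its conditions are *independent* if no two equations have the same condition. A variable $v$ is *linking* if $v^-$ occurs in $C$.

Copies of $C$ are placed at *sites* $k$, each with its own state $s_k$. The equations of site $k$ read

$$A_{s_k}z(k)+B_{s_k}z(k-1)=f(k). \tag{1}$$

The *chain* with states $S=(s_1,\dots,s_N)$ consists of the equations (1) for $k=1,\dots,N$, in the unknowns $z(0),\dots,z(N)$. Identifying $z(0)$ with $z(N)$ gives the *ring*, a square system with matrix $R_S$. We say that $C$ is

- *solvable* if $\det R_S$ is a nonzero polynomial for every $N\ge1$ and every $S$;
- *structurally solvable* if the incidence graph of $R_S$ has a perfect matching for every $N\ge 1$ and every $S$.

A solvable component is structurally solvable. If $C$ is solvable, then almost every choice of real coefficients makes all the rings nonsingular in all states, since there are countably many $S$. Otherwise, some state of some ring is singular whatever the coefficients.

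Derivatives do not change the question. If terms $at$ are replaced by $at+a'\dot t$, then solvability of the DAS means regularity of its pencil [15]. The determinant of this pencil is $\det R_S$ with $a+\lambda a'$ in place of $a$. It vanishes identically if and only if $\det R_S$ does.

As an example, consider the component

$$\begin{array}{ll}
eq_1:\ [r,u,v], & \\
eq_2:\ [u,x^-]\mid[r], \qquad & eq_3:\ [v,y^-]\mid[x^-,y^-],\\
eq_4:\ [x,v]\mid[r], & eq_5:\ [y,u]\mid[x,y].
\end{array}$$

Take a ring of three sites in which the false conditions are those of $eq_2,eq_3$ at site 1 and of $eq_4,eq_5$ at site 3. These four equations can be matched with $r(1),x(3),r(3),y(3)$, and $eq_1$ at site 2 with $r(2)$. The rest of the incidence graph is an even cycle, so there is a perfect matching.

However, $u$ and $v$ are exchanged twice between sites 1 and 3. Hence $(u(3),v(3))$ is a scalar multiple of $(u(1),v(1))$. So $eq_1$ imposes the same relation at both sites, and the ring is singular. Some other states of this component fail the matching test. The components of Section 4 have no such state.

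### 2.2 Pulses

A *valuation* gives values, in a field containing $\mathbb Q$, to the coefficients of every site $k\in\mathbb Z$. It is *uniform* if the values do not depend on $k$. The *generic uniform* valuation uses the indeterminates of $C$ themselves. The *fully generic* valuation uses new indeterminates at each site.

Given a valuation and states $(s_k)_{k\in\mathbb Z}$, a *pulse* is a nonzero, finitely supported solution of (1) on $\mathbb Z$ with $f=0$.

**Proposition 1.**

*1) If $C$ is not solvable, then some sequence of states has a pulse under every uniform valuation.*

*2) If there is a pulse under the generic uniform valuation, then $C$ is not solvable.*

*3) $C$ is solvable if and only if every chain has full row rank under the generic uniform valuation.*

*Proof.* The argument is close to that of [13] for periodic systems.

1) Let $\det R_S=0$, extend $S$ periodically, and fix a uniform valuation. Multiplying every $B_s$ by a new indeterminate $t$ is a substitution in $\det R_S$, so the ring stays singular. It therefore has a nonzero polynomial null vector $\sum_j y_j(k)t^j$, where $k$ is taken modulo $N$. Comparing coefficients gives

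$$A_{s_k}y_j(k)+B_{s_k}y_{j-1}(k-1)=0\qquad\text{for all } j,k\in\mathbb Z.$$

If $y_{j_0}(k_0)\neq0$, then $z(k)=y_{j_0+k-k_0}(k)$ is a pulse.

2) Shift the pulse so that its support lies in $\{1,\dots,N-1\}$ for some $N$. It is then a null vector of the ring formed by sites $1,\dots,N$.

3) A dependence among the rows of a chain persists when the chain is closed into a ring. Conversely, apply the argument of 1) to a left null vector $\sum_j\lambda_j(k)t^j$, with $\lambda_{j_0}(k_0)\ne0$. The rows $\mu(k)=\lambda_{j_0-k+k_0}(k)$ have finite support and satisfy $\mu(k)A_{s_k}+\mu(k+1)B_{s_{k+1}}=0$. This is a dependence among the rows of a chain. □

**Proposition 2.** *Let $C$ have $d$ linking variables.*

*1) If $C$ is not structurally solvable, then some ring with at most $2^d$ sites has a state without a perfect matching. Moreover, some sequence of states has a pulse under every valuation.*

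*2) If there is a pulse under the fully generic valuation, then $C$ is not structurally solvable.*

*Proof.* 1) By Hall's theorem, a ring has no perfect matching if and only if there are sets $W_1,\dots,W_N\subseteq V$, with $W_0=W_N$, such that

$$\sum_{k=1}^N(\nu_k-|W_k|)<0. \tag{2}$$

Here $\nu_k$ counts the equations of site $k$ whose active form contains some $v$ with $v\in W_k$, or some $v^-$ with $v\in W_{k-1}$.

If $N>2^d$, then two sets $W_i,W_j$ with $1\le i<j\le N$ contain the same linking variables. Close sites $i+1,\dots,j$ into one ring and the other sites into another. No term of (2) changes, so one of the two smaller rings satisfies (2). This gives the bound.

Now place $|V|+1$ consecutive copies of the states and of the sets $W_k$ on $\mathbb Z$. The site following the last copy contributes at most $|V|$ further equations. Hence the chosen variables outnumber the equations in which they occur. They support a pulse under any valuation.

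2) As in Proposition 1, the pulse gives a null vector of a ring with $N\ge2$. The nonzero entries of its matrix are now distinct indeterminates, so its incidence graph has no perfect matching. □

In particular, structural solvability is decidable. For independent conditions and $d=2$, it suffices to solve the SAP on the rings of sizes $1,2,3,4$.

## 3 Cases in which matchings suffice

**Theorem 1.** *Suppose that $C$ has no conditional equation, or has at most one linking variable. Then $C$ is solvable if and only if its rings of sizes one and two have a perfect matching in every state.*

*Proof.* Necessity is clear.

Suppose first that there is no conditional equation. A perfect matching of the ring of size one picks a symbol $v$ or $v^-$ in each equation, each variable being picked once. Give the corresponding coefficients the value 1 and all others the value 0. Every ring matrix becomes a permutation matrix, so $C$ is solvable.

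Now suppose that no variable other than $x$ is linking, and that $C$ is not solvable. By Proposition 2, it is enough to find a pulse under the fully generic valuation. Let $A'_s$ be $A_s$ with its column $x$ replaced by the column $x$ of $B_s$.

Take a pulse $z$ under the generic uniform valuation. Its first nonzero site gives a state $s$ with $\det A_s=0$. Let $z'(k)$ be $z(k)$ with $x(k)$ replaced by $x(k-1)$. At the last $k$ with $z'(k)\ne0$ we have $x(k)=0$, and hence $A'_{s_k}z'(k)=0$. This gives a state $s'$ with $\det A'_{s'}=0$.

Both determinants are zero polynomials. Under the fully generic valuation, choose a nonzero null vector $z_1$ of $A_s$ at site 1, and a nonzero null vector $z_2$ of $A'_{s'}$ at site 2. If one of them has a zero $x$-entry, it is a pulse by itself. Otherwise, scale them so that their $x$-entries agree. We obtain a pulse by placing $z_1$ at site 1, and $z_2$ with its $x$-entry set to zero at site 2. □

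## 4 Two linking variables

**Theorem 2.** *It is undecidable whether a component is solvable, even for structurally solvable components with independent conditions and two linking variables.*

We encode a problem on walks in a digraph. The two linking variables will carry both the value of the walk and its current node.

### 4.1 A problem on walks

The wreath product $\mathbb Z\wr\mathbb Z$ is the group of maps $t\mapsto\theta^nt+P(\theta)$, where $\theta$ is an indeterminate, $n\in\mathbb Z$ and $P\in\mathbb Z[\theta,\theta^{-1}]$. It is generated by $t\mapsto\theta t$ and $t\mapsto t+1$. We use the following result.

**Theorem (Lohrey, Steinberg and Zetzsche [8]).** *There are $h_1,\dots,h_m\in\mathbb Z\wr\mathbb Z$ such that it is undecidable whether an element $h$, given as a word in the generators and their inverses, belongs to the submonoid generated by $h_1,\dots,h_m$.*

Consider the matrices

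$$O_i=\begin{pmatrix}\alpha_i&\beta_i\\0&\gamma\end{pmatrix},\qquad i=0,1,2,3, \tag{3}$$

where $\beta_0=\beta_1=0$ and the other seven parameters are algebraically independent.

A *labelled digraph* is a finite bipartite digraph with *left* and *right* nodes. Each arc from left to right is labelled by some $O_i$, and each arc from right to left by some $O_i^{-1}$. Two distinct left nodes $q_0$ and $q_*$ are specified, and no arc enters $q_0$.

The *value* of a walk is the product of its labels, with the first label on the right. A walk from $q_0$ to $q_*$ is *accepting* if the upper right entry of its value is zero.

**Proposition 3.** *It is undecidable whether a labelled digraph has an accepting walk.*

*Proof.* The matrices $X_i=O_0^{-1}O_i$ have last row $(0,1)$, so they represent affine maps

$$X_1(t)=\theta t,\qquad X_2(t)=\mu t+b,\qquad X_3(t)=\mu't+b',$$

with algebraically independent parameters. The matrix of an affine map has upper right entry zero exactly when the map fixes $0$.

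The commutator $X_1X_2X_1^{-1}X_2^{-1}$ is the translation by $\tau=(\theta-1)b$. Together with $X_1$, it generates the group of maps $t\mapsto\theta^nt+\tau P(\theta)$, which we identify with $\mathbb Z\wr\mathbb Z$. Since $b'=X_3(0)$ is transcendental over $\mathbb Q(\theta,b)$, only the identity of this group fixes $b'$.

Given $h$, take a path of value $X_3$ from $q_0$ to a node $o$. Add a cycle of value $h_j$ through $o$ for each $j$, and a path of value $X_3^{-1}h^{-1}$ from $o$ to $q_*$. Each factor $X_i^{\pm1}$ uses two arcs, and the paths and cycles meet only at $o$.

The walks from $q_0$ to $q_*$ have the values $X_3^{-1}h^{-1}h_{j_r}\cdots h_{j_1}X_3$. Such a map fixes $0$ if and only if $h=h_{j_r}\cdots h_{j_1}$. □

### 4.2 The component

We use two gadgets. All their conditions are new, and hence independent.

A *selector* on variables $t_1,\dots,t_m$ puts $w_1=t_1$ and adds, for $j=2,\dots,m$, a variable $w_j$ and the equation $[w_j,w_{j-1}]\mid[w_j,t_j]$. In every state, its *output* $w_m$ equals one of the $t_j$, said to be *selected*, times a nonzero factor. Each $t_j$ is selected in some state.

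A *choice* among forms $F_1,\dots,F_m$ adds variables $r_j$, called *residuals*, with equations $a_jr_j+F_j=0$, where the $a_j$ are new coefficients. It also adds a selector on the residuals, and an equation setting its output to zero. A choice has one more equation than it has new variables. Its effect is to impose $F_j=0$ for the selected $j$, and to define its new variables as linear functions of the old ones.

Given a labelled digraph $D$, we build a component $C(D)$ in four steps.

**i)** Take variables $u,v,u',v',x^\circ,y^\circ,x,y$ and the equation $v'\leftarrow v$. For each node $q\ne q_0$, add variables $u_q,v_q$ and the equations

$$\begin{array}{lll}
u_q\leftarrow u,v, & v_q\leftarrow u,v & \text{if $q$ is a left node},\\
u_q\leftarrow u',v', \quad & v_q\leftarrow u',v' \quad & \text{if $q$ is a right node}.
\end{array}$$

We write $u_{q_0}$ for $u$ and $v_{q_0}$ for $v$.

**ii)** Add five choices, respectively among

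1. the four *link forms* $[u',u]$, $[u',u]$, $[u',u,v]$, $[u',u,v]$, numbered $0,1,2,3$;
2. the forms $[x^-,u_q]$, for all nodes $q$;
3. the forms $[y^-,v_q]$, for all nodes $q$;
4. the forms $[x^\circ,v_q]$ for $q\ne q_0$, and the form $[x^\circ,u]$;
5. the forms $[y^\circ,u_q]$ for $q\neq q_0$.

The forms indexed by $q$ in choices 2 and 3 are the *entry forms* of $q$. Those in choices 4 and 5 are its *exit forms*.

**iii)** An *instruction* specifies one form in each of the five choices. There are two kinds.

- For an arc from $q$ to $q'$ labelled $O_j^{\pm1}$, take link form $j$, the entry forms of $q$ and the exit forms of $q'$.
- For a node $q\ne q_0$, the *pause* at $q$ takes link form $0$ and the entry and exit forms of $q$.

For each instruction $i$, add a variable $\rho_i$ and the equation $\rho_i\leftarrow r_1,\dots,r_5$, where $r_1,\dots,r_5$ are the residuals of its forms. Add also $\rho_*\leftarrow r,r',u$, where $r,r'$ are the residuals of the entry forms of $q_*$. Then add a selector on all the $\rho_i$ and $\rho_*$, and call its output $g$.

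**iv)** Add the two equations

$$x\leftarrow x^\circ,g,\qquad\qquad [y,y^\circ,g]\mid[\rho_*].$$

A site is a *reset* if the condition of the last equation is false.

The component has as many equations as variables. Its conditions are independent, and its linking variables are $x$ and $y$. Nothing forces the five choices to follow an instruction. The purpose of $g$ is to record any deviation in a way that cannot be cancelled later.

The equations of step i) express $(u_q,v_q)^T$ as $K_q(u,v)^T$ or $K_q(u',v')^T$. We call the $2\times2$ matrices $K_q$, for $q\ne q_0$, the *keys*, and we put $K_{q_0}=I$. The entries of the keys are algebraically independent. Link form $j$ and the equation $v'\leftarrow v$ give $(u',v')^T=O_j(u,v)^T$, with $O_j$ as in (3).

Write $p=(x,y)^T$ and $p^-=(x^-,y^-)^T$.

**Proposition 4.** *In every state, the equations other than the last one determine all the variables except $y$ as linear functions of $p^-$, and impose no constraint on $p^-$. The maps $p^-\mapsto(u,v)$ and $p^-\mapsto(x^\circ,y^\circ)$ are invertible, and $\rho_*$ is a nonzero function of $p^-$.*

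*Proof.* Once the link form is selected, $u',v'$ and all the $u_q,v_q$ are nonzero linear functions of $(u,v)$.

Choices 2 and 3 make $x^-$ and $y^-$ nonzero multiples of some $u_q$ and $v_{q'}$. These two functions are linearly independent. Indeed, either they are $u$ and $v$, or one of them is given by a row of a key whose entries do not occur in the other. So $p^-$ determines $(u,v)$ bijectively. The same argument applies to choices 4 and 5.

The remaining variables, except $y$, are then defined one after another. Finally, $u$ is a nonzero function of $p^-$, and the coefficients of the equation defining $\rho_*$ do not occur in the functions $r,r',u$. Hence $\rho_*$ is nonzero. □

At a site that is not a reset, we therefore have

$$p=(M_s+\varepsilon\ell_s)\,p^-. \tag{4}$$

Here $g=\ell_sp^-$, and $\varepsilon=(\varepsilon_1,\varepsilon_2)^T$ is the vector by which step iv) multiplies $g$. We record two facts.

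- The matrix $M_s$ is invertible. It involves only the coefficients of step i), those of the forms listed in step ii), and those of $x,x^\circ,y,y^\circ$ in step iv).
- Let $\mathbb F_1$ be the field generated by all the coefficients except the two coefficients of $g$ in step iv). Then $M_s$, $\ell_s$ and the function $\rho_*$ are defined over $\mathbb F_1$, and $\varepsilon_1,\varepsilon_2$ are algebraically independent over $\mathbb F_1$.

In particular, $M_s+\varepsilon\ell_s$ is invertible, as one sees by setting $\varepsilon=0$.

If the entry forms of $q$ vanish, then $(u_q,v_q)^T=E_qp^-$, where $E_q$ is invertible and diagonal. If the exit forms of $q$ vanish and $g=0$ at a site that is not a reset, then $p=J_q(u_q,v_q)^T$, where $J_q$ is invertible and antidiagonal. So at such a site, if $g$ and the five forms of an instruction $i$ vanish, then $p=P_ip^-$, where

$$P_i=\begin{cases}J_{q'}K_{q'}LK_q^{-1}E_q&\text{for an arc from $q$ to $q'$ with label $L$},\\ J_qE_q&\text{for the pause at } q.\end{cases} \tag{5}$$

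If the entry forms of $q_*$ vanish, then $u=cp^-$, where $c=(1,0)K_{q_*}^{-1}E_{q_*}$. Let $e=(0,1)^T$.

### 4.3 Pulses and instructions

**Proposition 5.** *The component $C(D)$ is structurally solvable. It is not solvable if and only if there are instructions $i_1,\dots,i_n$, with $n\ge0$, such that*

$$c\,P_{i_n}\cdots P_{i_1}e=0. \tag{6}$$

*Proof.* Consider a pulse under the generic uniform or the fully generic valuation, and let $0$ be its first nonzero site. By Proposition 4, only $y$ can be nonzero at this site. We scale the pulse so that $p(0)=e$.

The maps (4) are invertible and the pulse has finite support. Hence there is a first reset $T\ge1$. It satisfies $p(T-1)\ne0$ and $\rho_*(T)=0$.

Suppose that the valuation is fully generic. Then $p(T-1)$ involves no coefficient of site $T$. So the coefficients of the equation defining $\rho_*(T)$ do not occur in $r(T),r'(T),u(T)$, and these three values must vanish. Thus $c\,p(T-1)=0$, where $c$ is built from the coefficients of site $T$. This is impossible, since $E_{q_*}p(T-1)$ is nonzero and does not involve the key $K_{q_*}$ of that site. By Proposition 2, $C(D)$ is structurally solvable.

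From now on the valuation is generic uniform, and we use Proposition 1.

($\Rightarrow$) Take a pulse as above. We claim that $g(k)=0$ for $1\le k<T$.

Otherwise, let $j$ be the first site where this fails. Then $p(j-1)$ and $g(j)\ne0$ are defined over $\mathbb F_1$. View $p(k)$ as a vector of polynomials in $\varepsilon$ over $\mathbb F_1$. We show by induction that, for $j\le k<T$, its homogeneous part of highest degree has the form

$$\varphi(\varepsilon)\,G\varepsilon,$$

where $\varphi$ is a nonzero homogeneous polynomial and $G$ is an invertible matrix over $\mathbb F_1$.

For $k=j$, take $\varphi=g(j)$ and $G=I$. Now apply (4) at the next site. If $\ell_s=0$, then $G$ is replaced by $M_sG$. If $\ell_s\ne0$, then $\ell_sG\varepsilon\neq0$ and the degree increases by one. In that case $\varphi$ is replaced by $\varphi\cdot\ell_sG\varepsilon$, and $G$ by $I$. This completes the induction.

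By Proposition 4, $\rho_*(T)=\ell'p(T-1)$ for a nonzero row $\ell'$ over $\mathbb F_1$. Its part of highest degree is $\varphi\cdot\ell'G\varepsilon\ne0$. This contradicts $\rho_*(T)=0$ and proves the claim.

It follows that $p(k)=M_{s_k}\cdots M_{s_1}e$ for $k<T$. Hence, at sites $1,\dots,T$, neither $u$ nor any residual involves a coefficient of step iii). So if $\rho_i$ or $\rho_*$ vanishes at one of these sites, then every variable on the right of its defining equation vanishes.

Let $n+1$ be the first of these sites at which $\rho_*=0$. At each site $k$ with $1\le k\le n$ we have $g(k)=0$, and so $\rho_{i_k}(k)=0$ for some instruction $i_k$. The five forms of $i_k$ vanish, which gives $p(k)=P_{i_k}p(k-1)$. At site $n+1$, both $u$ and the entry forms of $q_*$ vanish. Thus $c\,p(n)=0$, which is (6).

($\Leftarrow$) Let site $0$ be a reset, with $y(0)=1$ and all its other variables zero. At each site $k=1,\dots,n$, select the forms of $i_k$ and the variable $\rho_{i_k}$, and do not reset. Then $g(k)=0$ and $p(k)=P_{i_k}p(k-1)$.

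At site $n+1$, select the entry forms of $q_*$, the form $[x^\circ,u]$ and the variable $\rho_*$, and reset. By (6) we have $u=0$ there. Hence $\rho_*=g=x^\circ=x=0$, and the last equation holds. Put $y(n+1)=0$ and set all other sites to zero. This is a pulse. □

### 4.4 Instructions and walks

The instructions in (6) need not follow a walk. We now show that the keys rule out any gain from leaving the digraph.

**Proposition 6.** *Equation (6) has a solution if and only if $D$ has an accepting walk.*

*Proof.* ($\Leftarrow$) Follow the walk, and after each arc insert the pause at its head. The matrix $E_qJ_q$ is antidiagonal, so its square is scalar. Therefore every factor $K_q^{-1}(E_qJ_q)^2K_q$ in the product is scalar. Also, $E_{q_0}e$ is a multiple of $e$. The left side of (6) is thus a multiple of the upper right entry of the value of the walk, which is zero.

($\Rightarrow$) Let $\mathbb F_0$ be the field generated by the entries of the $O_j$, $E_q$ and $J_q$. The entries of the keys are algebraically independent over $\mathbb F_0$. By (5), equation (6) has the form

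$$(1,0)K_{q_*}^{-1}\,W_m\,\big(K_{q'_m}L_mK_{q_m}^{-1}\big)\,W_{m-1}\cdots W_1\,\big(K_{q'_1}L_1K_{q_1}^{-1}\big)\,W_0\,e=0. \tag{7}$$

Here, for $1\le j\le m$, there is an arc from $q_j$ to $q'_j$ with label $L_j$. Each $W_j$ is an invertible diagonal or antidiagonal matrix over $\mathbb F_0$. Among all identities of this form, choose one with $m$ minimum, and put $q_{m+1}=q_*$.

Whenever $q'_j=q_{j+1}$ and $W_j$ is scalar, delete the scalar factor $K_{q_{j+1}}^{-1}W_jK_{q'_j}$. This groups the arcs into walks. The last walk, which may be empty, ends at $q_*$ and contributes a factor $(1,0)\Lambda K_q^{-1}$. Every other walk contributes a factor $K_{q'}\Lambda K_q^{-1}$. In both cases, $\Lambda$ is the value of the walk.

No factor of the second kind has both $q=q'$ and $\Lambda$ scalar. Such a factor would be scalar. We could then delete it and merge the two neighbouring matrices $W_j$, contradicting the minimality of $m$.

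Erase the factors $K_{q_0}^{-1}=I$, and suppose that some key remains. Replace each inverse of a key by its adjugate. We obtain a polynomial identity over $\mathbb F_0$ in the entries of the keys. In it we substitute

$$K_q=\xi_q\eta_q^T,\qquad \operatorname{adj}K_q=\eta_q^\perp(\xi_q^\perp)^T,$$

where $\xi_q,\eta_q$ are columns of new indeterminates and $(a,b)^\perp=(b,-a)$.

The left side now splits into a product of scalars. Each of the two outer scalars pairs a nonzero vector over $\mathbb F_0$ with a vector of indeterminates, and so is nonzero. The others come from consecutive keys, and are of three types:

1. $(\xi_q^\perp)^TW\xi_{q'}$, where $q\ne q'$ or $W$ is not scalar;
2. $\eta_{q'}^T\Lambda\eta_q^\perp$, where $q\ne q'$ or $\Lambda$ is not scalar;
3. $\eta_{q'}^T\Lambda W\xi_q$, which arises from a walk starting at $q_0$.

In type 3, and in types 1 and 2 with $q\ne q'$, we have a nondegenerate bilinear form in two disjoint sets of indeterminates, which is nonzero. In types 1 and 2 with $q=q'$, the expression vanishes identically only if every vector is an eigenvector of $W$, or of $\Lambda$. That matrix would then be scalar. So the product is nonzero, a contradiction.

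Hence no key remains. Since no arc enters $q_0$, every factor of the second kind contains a key. So there is a single walk, and it goes from $q_0$ to $q_*$. Its value satisfies $(1,0)\Lambda W_0e=0$.

The vector $W_0e$ is a nonzero multiple of $e$ or of $(1,0)^T$. The second case is impossible, because $\Lambda$ is upper triangular and invertible. Thus the walk is accepting. □

*Proof of Theorem 2.* The component $C(D)$ is computable from $D$, and has independent conditions and two linking variables. By Propositions 5 and 6, it is structurally solvable, and it is solvable if and only if $D$ has no accepting walk. Proposition 3 completes the proof. □

**Corollary 1.** *Consider the components of Theorem 2. No computable function of the component bounds the size of its smallest singular ring, when there is one. Moreover, the solvable components do not form a recursively enumerable set.*

*Proof.* Each polynomial $\det R_S$ can be computed, so a computable bound would decide solvability. The components that are not solvable can be enumerated. An enumeration of the solvable ones would therefore also give a decision procedure. □

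Thus no system of finite, mechanically checkable certificates can certify exactly the solvable components. This applies in particular to Branch-and-Cut trees, whatever verifiable inequalities they use.

## 5 One condition

A *two-state component* is one in which all the equations are conditional and have the same condition. It is given by four zero patterns $A_0,B_0,A_1,B_1$, and its two states have no coefficient in common.

**Proposition 7.** *From any component $C$, one can compute a two-state component $C^*$ that is solvable if and only if $C$ is. If $C$ is structurally solvable, then so is $C^*$.*

*Proof.* Let $C$ have variables $z_1,\dots,z_n$ and $m$ conditions. Encode a state $s=(b_1,\dots,b_m)$ by the *codeword*

$$1\,1\,1\,0\;b_1\bar b_1\cdots b_m\bar b_m\;0,$$

where $\bar b=1-b$. All codewords have length $L=2m+5$, contain $m+3$ ones and end with $0$. In a concatenation of codewords, the factor $111$ occurs only at the start of a codeword.

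Introduce new forms $H_i=[z_i,z_i^-]$ for $i=1,\dots,n$. For a binary word $\omega$ of length $L$, let $F_{i,\omega}$ be the active form of equation $i$ in state $s$ if $\omega$ encodes $s$. If $\omega$ is not a codeword, let $F_{i,\omega}=H_i$.

The variables of $C^*$ are the following:

- the $z_i$;
- one residual for each form of $C$ and for each $H_i$, with its defining equation as in Section 4.2;
- a variable $w_{i,\omega}$ for each $i$ and each binary word $\omega$ of length less than $L$.

For $\omega$ of length $L$, let $w_{i,\omega}$ denote the residual of $F_{i,\omega}$. When the condition has the value $\sigma\in\{0,1\}$, the remaining equations are

$$w_{i,\omega}\leftarrow w^-_{i,\sigma\omega}\quad(|\omega|<L),\qquad\qquad [w_{i,\emptyset}]\quad(i=1,\dots,n).$$

Finally, every equation receives separate coefficients in the two states. The resulting component is square.

Let $\sigma_k$ be the value of the condition at site $k$, and suppose that all the coefficients are nonzero. The added variables are determined by $z$, and they have finite support if $z$ does. Moreover, $w_{i,\emptyset}(k+L)$ equals the residual of $F_{i,\sigma_{k+1}\cdots\sigma_{k+L}}$ at site $k$, times a nonzero factor. So the pulses of $C^*$ correspond to the nonzero, finitely supported $z$ that satisfy

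$$F_{i,\sigma_{k+1}\cdots\sigma_{k+L}}=0\ \text{ at site } k,\qquad\text{for all } i \text{ and } k. \tag{8}$$

In (8), the coefficients are those of state $\sigma_k$.

Suppose that $C^*$ is not solvable. In both states, give the forms of $C$ their original indeterminates, make $H_i$ equal to $z_i-z_i^-$, and give all other coefficients the value 1. Proposition 1 provides a pulse. By (8), $z(k)=z(k-1)$ at every site that is not followed by a codeword. Delete these sites, and extend by zero if necessary. What remains is a pulse of $C$ under the generic uniform valuation. Hence $C$ is not solvable.

The same argument works with Proposition 2, using new indeterminates for the forms of $C$ at each site. It shows that if $C^*$ is not structurally solvable, then neither is $C$.

Conversely, suppose that $C$ is not solvable, and take the states $(s_j)$ given by Proposition 1. Give $C^*$ its generic uniform valuation, and let $\sigma_{jL+1}\cdots\sigma_{jL+L}$ encode $s_j$ for every $j$. The sites followed by a codeword are exactly the multiples of $L$, and $\sigma_k=0$ at all of them.

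At any other site, (8) reads $z(k)=\Delta_{\sigma_k}z(k-1)$, where $\Delta_0$ and $\Delta_1$ are diagonal. Between consecutive multiples of $L$, these matrices have the product $\Delta=\Delta_0^{m+1}\Delta_1^{m+3}$, whatever the codeword. So (8) reduces to

$$A_{s_j}z(jL)+B_{s_j}\Delta\,z(jL-L)=0\qquad\text{for all } j,$$

where $A_{s_j},B_{s_j}$ are the matrices of $C$, with the coefficients that $C^*$ uses in state $0$. This is the system of $C$ under a uniform valuation. It has a pulse by Proposition 1, and so $C^*$ is not solvable. □

**Theorem 3.** *Solvability is undecidable for structurally solvable two-state components. Equivalently, given the zero patterns of such a component, it is undecidable whether the descriptor system*

$$A_{\sigma_k}z(k)+B_{\sigma_k}z(k-1)=f(k),\qquad k=1,\dots,N,$$

*with generic matrices $A_0,B_0,A_1,B_1$, has a solution for every $N$, every $\sigma\in\{0,1\}^N$ and every right-hand side.*

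*Proof.* The first statement follows from Theorem 2 and Proposition 7. The second is equivalent to it by part 3) of Proposition 1. □

## 6 Concluding remarks

For rings of identical linear components, the matching test is exact with no condition or with one linking variable. With one condition, or with two linking variables, no algorithm decides generic solvability for all sizes and all states.

The undecidability relies on the exact repetition of coefficients and on the unbounded size of the ring. For a fixed size, the problem is decidable. If the coefficients of different sites are unrelated, then the matching test is the right one, and Proposition 2 reduces it to finitely many rings. For independent conditions, these can be handled by the Branch-and-Cut algorithm of [4].

Theorem 2 uses many conditions, while Theorem 3 uses many linking variables and lets one condition control many equations. We leave open the case in which the numbers of conditions and of linking variables are both bounded, and the case of a single conditional equation per component.

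## References

1. Abel, Z., et al.: Undecidability of Tiling with a Tromino. arXiv:2509.07906 (2025)
2. Benveniste, A., Caillaud, B., Malandain, M.: The Mathematical Foundations of Physical Systems Modeling Languages. Inria Research Report 9334, arXiv:2008.05166 (2020)
3. Fioravanti, M., et al.: Array-Aware Matching: Taming the Complexity of Large-Scale Simulation Models. ACM Transactions on Mathematical Software, doi:10.1145/3611661 (2023)
4. Lacroix, M., Mahjoub, A.R., Martin, S.: Polyhedral Analysis and Branch-and-Cut for the Structural Analysis Problem. ISCO 2012, LNCS 7422, Springer (2012)
5. Lacroix, M., Mahjoub, A.R., Martin, S., Picouleau, C.: On the NP-Completeness of the Perfect Matching Free Subgraph Problem. Theoretical Computer Science 423, 25–29 (2012)
6. Li, P.W., Chin, M.J., Gray, P.R., Castello, R.: A Ratio-Independent Algorithmic Analog-to-Digital Conversion Technique. IEEE Journal of Solid-State Circuits 19, 828–836 (1984)
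7. Lohrey, M., Steinberg, B.: Submonoids and Rational Subsets of Groups with Infinitely Many Ends. Journal of Algebra 324, 970–983 (2010)
8. Lohrey, M., Steinberg, B., Zetzsche, G.: Rational Subsets and Submonoids of Wreath Products. Information and Computation 243, 191–204 (2015)
9. Luenberger, D.G.: Dynamic Equations in Descriptor Form. IEEE Transactions on Automatic Control 22, 312–321 (1977)
10. Murota, K.: Matrices and Matroids for Systems Analysis. Springer (2000)
11. Murota, K., Poljak, S.: Note on a Graph-Theoretic Criterion for Structural Output Controllability. IEEE Transactions on Automatic Control 35, 939–942 (1990)
12. Paterson, M.S.: Unsolvability in 3×3 Matrices. Studies in Applied Mathematics 49, 105–107 (1970)
13. Sreedhar, J., Van Dooren, P.: Periodic Descriptor Systems: Solvability and Conditionability. IEEE Transactions on Automatic Control 44, 310–313 (1999)
14. Sutrisno, Trenn, S.: Switched Linear Singular Systems in Discrete Time: Solution Theory and Observability Notions. Systems & Control Letters 183 (2024)
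15. Yip, E.L., Sincovec, R.F.: Solvability, Controllability, and Observability of Continuous Descriptor Systems. IEEE Transactions on Automatic Control 26, 702–707 (1981)
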